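\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ACs}{AC$_*$}
\newcommand{\ACGs}{ACG$_*$}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
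\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\mex}{\hfill$\triangle$}

\title{Sharp conditions for continuability and convergence of generalized Filippov solutions of systems with a classically attractive equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Filippov solutions let trajectories of prescribed-time systems pass through singularities of the right-hand side. Suppose that the origin is an attractive equilibrium for classical Filippov solutions. Generalized solutions are then known to be continuable indefinitely if the singular time instants have no cluster point, and to converge if there are finitely many such instants. Under the same attractivity assumption, this note gives necessary and sufficient conditions. For so-called tame inclusions, which comprise the known cases and may have uncountably many singular instants, both properties are characterized by the amplitudes of classical solutions that leave the origin and return to it. For linear systems, a characterization is obtained without any regularity of the coefficients. Furthermore, a set of singular instants guarantees continuability for all systems if and only if it contains no bounded strictly increasing sequence, and it guarantees convergence if and only if it contains no strictly increasing sequence. Among systems whose classical solutions do not branch, a Borel set guarantees either property if and only if it is countable. A perturbed double integrator with infinitely many deadlines illustrates the results.
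\end{abstract}

\noindent\textbf{Keywords:} Filippov solution; prescribed-time system; generalized absolute continuity; forward completeness

\section{Introduction}

Many control tasks require the state to reach the origin by a deadline. Finite-time and fixed-time designs \citep{bhat2000,polyakov2012} achieve this with non-Lipschitz feedback. Prescribed-time designs \citep{song2017,holloway2019} use gains that diverge as the deadline approaches. Such a singularity is unavoidable for closed loops with a linear growth bound, cf.\ \citet{shakouri2022,abdelaal2026}. Whether trajectories exist after the deadline is therefore a separate question, as the review by \citet{bingol2026} also points out.

\citet{seeber2023} observed that solutions in the sense of \citet{filippov1988} may end at the deadline because their variation is unbounded. He introduced generalized Filippov solutions, which belong to the function class \ACGs{} that \citet{kurzweil1990} had used for ordinary differential equations. His main theorem assumes that the origin is an attractive equilibrium for classical solutions. It states that generalized solutions can be continued indefinitely if the singular time instants have no cluster point, and that they converge if there are finitely many such instants. No stronger result of this kind appears to be available. The theorem does not give convergence when deadlines recur forever, it does not apply when they accumulate, and it leaves open which of its conditions are needed.

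This note keeps the attractivity assumption and derives conditions that are both necessary and sufficient. The first result covers a class of inclusions called tame, which comprises the cases above. It shows that the only obstruction in this class consists of loops, i.e., classical solutions from the origin to the origin, that accumulate without shrinking. The second result covers linear systems with arbitrary coefficients. The third determines all sets of singular instants for which the conclusions of Seeber's theorem are valid. It also shows that every countable set is admissible if classical solutions do not branch, and that no uncountable Borel set is.

Two ingredients come from earlier work. Reducing a generalized solution to a classical final segment is the idea of Seeber's proof. Examining the closed set where absolute continuity fails is a standard technique in the theory of the Denjoy integral \citep{saks1937,gordon1994}. The new step is to show, using attractivity, that a generalized solution is classical wherever it is nonzero.

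Section~\ref{sec:solutions} recalls the solution concepts, and Section~\ref{sec:examples} exhibits two ways in which continuability can fail. Section~\ref{sec:away} studies solutions away from the origin. Section~\ref{sec:main} contains the main Theorems~\ref{th:main}, \ref{th:linear}, and~\ref{th:sets}. Section~\ref{sec:design} treats a control design, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation:}
The dimension $n\ge1$ is arbitrary but fixed, and $\norm{\cdot}$ is the Euclidean norm. Intervals have positive length. Integrability, null sets, and ``almost everywhere'' (a.e.) refer to Lebesgue measure. Finite sets count as countable. A Cantor set is a nonempty, compact, nowhere dense subset of $\RR$ without isolated points, and its gaps are the bounded components of its complement. AC means absolutely continuous, and LAC means AC on each compact subinterval.

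\section{Classical and generalized Filippov solutions}
\label{sec:solutions}

Consider the differential inclusion
\begin{equation}\label{eq:inc}
\dot\x\in\F(\x,t),\qquad \F:\RR^n\times\RR_{\ge0}\to2^{\RR^n}.
\end{equation}
Typically, $\F$ is the Filippov regularization of an equation $\dot\x=\f(\x,t)$, but this is not assumed. In all examples and counterexamples below, $\f$ is continuous in $\x$, so that its regularization is $\F=\{\f\}$. The inclusion is called \emph{singular at most on} $\Dc\subseteq\RR_{\ge0}$ if $\F$ is bounded in a neighborhood of every point $(\x,t)$ with $t\notin\Dc$.

\begin{defn}
Let $\Ic$ be an interval. A function $\g:\Ic\to\RR^n$ is \ACs{} on $\Sc\subseteq\Ic$ if, given $\varepsilon>0$, there is $\delta>0$ such that
\[
\sum_i\ \sup_{s,t\in[a_i,b_i]}\norm{\g(t)-\g(s)}<\varepsilon
\]
whenever finitely many non-overlapping intervals $[a_i,b_i]$ have endpoints in $\Sc$ and total length below $\delta$. It is \ACGs{} if it is continuous and $\Ic$ is a countable union of sets on which it is \ACs.
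\end{defn}

\begin{lem}\label{lem:facts}
Let $\g:\Ic\to\RR^n$ be continuous.
\begin{enumerate}[(a)]
\item If $\g$ is LAC, then it is \ACGs. The same holds if, up to countably many points, $\Ic$ is a countable union of intervals on which $\g$ is \ACGs.
\item If $\g$ is \ACGs, then it is differentiable a.e., and each subinterval of $\Ic$ contains an interval on which $\g$ is AC.
\item If $\g$ is \ACGs{} and $\dot\g$ is locally integrable, then $\g$ is LAC. In particular, $\g$ is constant if $\dot\g=\zero$ a.e.
\item If the components of $\g$ are \ACGs{} and $\Psi$ is locally Lipschitz near $\g(\Ic)$, then $\Psi\circ\g$ is \ACGs.
\end{enumerate}
\end{lem}

Items (a)--(c) are standard, see \citet[Chapters 6 and 7]{gordon1994}. Item (d) follows from the definition, because $\Psi$ is Lipschitz on the image of each compact subinterval. The next two definitions are equivalent to those of \citet{seeber2023}.

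\begin{defn}
A function $\x:\Ic\to\RR^n$ on an interval $\Ic\subseteq\RR_{\ge0}$ that satisfies \eqref{eq:inc} a.e.\ is a \emph{classical solution} if it is LAC, and a \emph{generalized solution} if it is \ACGs. A solution is \emph{maximal} if it has no extension, of the same kind, to an interval with a larger supremum.
\end{defn}

\begin{defn}
The origin is an \emph{equilibrium} if $\zero\in\F(\zero,t)$ a.e. It is \emph{attractive in the classical (generalized) sense} if each maximal classical (generalized) solution $\x:\Ic\to\RR^n$ tends to $\zero$ as $t\uparrow\sup\Ic$.
\end{defn}

The inclusion is called \emph{forward complete} if $\sup\Ic=\infty$ for all maximal generalized solutions. A solution without a limit at $\sup\Ic$ is always maximal. By Lemma~\ref{lem:facts}(a), two generalized solutions that join continuously form a generalized solution. An equilibrium that is attractive in the generalized sense hence implies forward completeness. The result to be improved reads as follows.

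\begin{thm}[{\citealp[Section 5.2]{seeber2023}}]\label{th:seeber}
Let \eqref{eq:inc} be singular at most on a set $\Dc$ without cluster points, and let the origin be an attractive equilibrium in the classical sense. Then \eqref{eq:inc} is forward complete. If $\Dc$ is also bounded, then the origin is attractive in the generalized sense.
\end{thm}

\section{Motivating examples}
\label{sec:examples}

Both examples use the function
\[
\omega(\sigma)=\sigma\Bigl(1-\tfrac12\sin^2\frac{\pi}{\sigma}\Bigr)\quad\text{for }\sigma\in(0,1],\qquad\omega(0)=0 .
\]
It is smooth on $(0,1]$ and satisfies $\sigma/2\le\omega(\sigma)\le\sigma$ and $\omega(1)=1$. Its variation near $0$ is unbounded, since $\omega(\frac1m)-\omega(\frac{2}{2m+1})\ge\frac1{2m}$ for integers $m\ge1$. Let $0\le t_1<t_2<\dots$ have limit $T\le\infty$, and put $\sigma(t)=(t-t_k)/(t_{k+1}-t_k)$ for $t\in[t_k,t_{k+1})$.

In the first example, a generalized solution keeps restarting from the origin.

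\begin{exmp}\label{ex:loops}
Let $n=1$, $t_1=0$, and $\varphi(t)=\omega(\sigma(t))\,\omega(1-\sigma(t))$. Consider $\dot x=(\dot\varphi/\varphi)x$ on the intervals $(t_k,t_{k+1})$ and $\dot x=-x$ at all other times. The classical solutions on $(t_k,t_{k+1})$ are the multiples of $\varphi$. A nonzero multiple tends to zero at both endpoints with unbounded variation, so it has no classical extension. The origin is thus an attractive equilibrium in the classical sense. However, $\varphi$ is a generalized solution on $[0,T)$. It equals $0$ at each $t_k$ and $1/4$ at each midpoint $(t_k+t_{k+1})/2$, so it has no limit at $T$.\mex
\end{exmp}

The next example, like the construction in the appendix, turns a scalar equation $\dot v=g(v,t)$ into a system on $\RR^n$. Suppose that $g$ is continuous in $v$ and that $g(v,t)=g_0(t)$ for $v\le v_0(t)$, with continuous $g_0,v_0$. For a continuously differentiable function $\rho$, define
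\begin{equation}\label{eq:lift}
\f(\x,t)=\bigl[g(\ln\norm{\x}+\rho(t),t)-\dot\rho(t)\bigr]\x,\qquad\f(\zero,t)=\zero .
\end{equation}
Near $\x=\zero$, this system is linear with a continuous coefficient, and nonzero solutions keep their direction. Its classical solutions are therefore the zero solution and the functions
\begin{equation}\label{eq:liftsol}
\x(t)=e^{v(t)-\rho(t)}\,\mathbf{e},\qquad\norm{\mathbf{e}}=1,
\end{equation}
where $v$ is a classical solution of the scalar equation. By Lemma~\ref{lem:facts}(d), a generalized solution $v$ likewise gives a generalized solution $\x$.

\begin{exmp}\label{ex:stairs}
Put $\psi(t)=k+\omega(\sigma(t))$ on $[t_k,t_{k+1})$, and for non-integer $s$ let
\[
G(v,s)=\max\Bigl\{0,\,1-\frac{|v-s|}{\dist(s,\mathbb{Z})}\Bigr\}.
\]
Define $g(v,t)=\dot\psi(t)G(v,\psi(t))$ on the intervals $(t_k,t_{k+1})$ and $g=0$ at all other times. Then $g$ vanishes outside the boxes $(k,k+1)\times(t_k,t_{k+1})$.

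On $\RR\times(k,k+1)$, the function $G$ is locally Lipschitz with values in $[0,1]$. The classical solutions on $(t_k,t_{k+1})$ are hence $v=V\circ\psi$, where $V$ solves $V'=G(V,s)$ on $(k,k+1)$. They are AC up to $t_{k+1}$. Moreover, each constant is a solution immediately to the right of $t_k$. Thus, no maximal classical solution ends before $T$.

Let $v$ be a maximal classical solution that is defined at some $t_0<T$. Choose an integer $j$ with $t_j>t_0$ and $j>v(t_0)$. The boxes before $t_j$ lie below the level $j$, so $v(t_j)\le j$. The later boxes lie above this level, so $v$ is constant after $t_j$ if $v(t_j)<j$. If $v(t_j)=j$, then $0\le G\le1$ gives $j\le V(s)\le s$. For $s\le j+\frac12$, the equation then reads $V'=(V-j)/(s-j)$, whence $v=j+c\,\omega(\sigma)$ near $t_j$ with a constant $c$. Bounded variation forces $c=0$, and $v$ is again constant after $t_j$. All maximal classical solutions thus extend to infinity and are eventually constant.

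Now choose $\rho$ such that $\rho(t)\to\infty$ as $t\to\infty$ and $k-\rho(t_k)\to\infty$ as $k\to\infty$. The origin of \eqref{eq:lift} is then an attractive equilibrium in the classical sense. Since the boxes escape to infinity, the system is singular at most on $\{t_1,t_2,\dots\}$, even if $T$ is finite. Yet $G(s,s)=1$ shows that $v=\psi$ is a generalized solution on $[t_1,T)$, and the corresponding solution \eqref{eq:liftsol} satisfies $\norm{\x(t_k)}\to\infty$.\mex
\end{exmp}

In the second example, a generalized solution separates from the classical ones at nonzero states. The next section gives conditions that exclude this.

\section{Generalized solutions away from the origin}
\label{sec:away}

\subsection{Definition of tame inclusions}

\begin{defn}
A point $(\p,a)\in\RR^n\times\RR_{\ge0}$ is a \emph{branch point} if two classical solutions on some interval $(a,b)$ tend to $\p$ as $t\downarrow a$ but do not coincide on any interval $(a,a+\delta)$.
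\end{defn}

The two solutions need not be AC up to $a$, so absence of branch points is somewhat stronger than forward uniqueness of classical solutions. By Gronwall's inequality, it is guaranteed at $(\p,a)$ by a local one-sided Lipschitz condition for $t>a$ with an integrable coefficient.

\begin{defn}\label{def:critical}
A point $(\p,b)$ with $\p\ne\zero$ is \emph{critical} if
\begin{enumerate}[(a)]
\item some classical solution on an interval $[a,b]$ has the value $\p$ at $b$, and
\item there are no $\varepsilon>0$ and integrable function $m$ such that $\norm{\z}\le m(t)$ for almost all $t\in[b,b+\varepsilon]$ and all $\z\in\F(\x,t)$ with $\norm{\x-\p}<\varepsilon$.
\end{enumerate}
\end{defn}

Many singularities are not critical. This includes those at the origin, integrable ones, those that occur only when a deadline is approached from the left, and those at points that no classical solution reaches.

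\begin{defn}\label{def:tame}
The inclusion is \emph{tame} on an open interval $\Jc\subseteq\RR_{>0}$ if
\begin{itemize}
\item[(T1)] no critical point $(\p,t)$ with $t\in\Jc$ is a branch point, and
\item[(T2)] there are only countably many $t\in\Jc$ for which some point $(\p,t)$ with $\p\neq\zero$ lies in the closure of the set of critical points.
\end{itemize}
It is \emph{tame before} $T\in(0,\infty]$ if it is tame on $(\theta,T)$ for some $\theta<T$.
\end{defn}

Both conditions hold if there are no critical points with $t\in\Jc$. They also hold if the inclusion has no branch points and is singular at most on a countable set, because an open set on which $\F$ is bounded contains no critical points.

\subsection{Properties of nonvanishing solutions}

For a generalized solution $\x$ on an open interval $\Jc$, let $\Nc$ be the set of all $t\in\Jc$ that have no neighborhood on which $\x$ is AC. This set is closed in $\Jc$, and $\x$ is a classical solution on each subinterval of $\Jc\setminus\Nc$. Let $\Nc_0$ consist of those $b\in\Nc$ for which $(b-\varepsilon,b)\cap\Nc$ is empty for some $\varepsilon>0$. The following lemma is proven in the appendix.

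\begin{lem}\label{lem:N}
Let the origin be attractive in the classical sense, and let $\x:\Jc\to\RR^n\setminus\{\zero\}$ be a generalized solution on an open interval. Then $\Nc_0$ is dense in $\Nc$, and for each $b\in\Nc_0$,
\begin{enumerate}[(a)]
\item some classical solution on a neighborhood of $b$ coincides with $\x$ for $t\le b$;
\item the point $(\x(b),b)$ is critical.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:tame}
Let the origin be attractive in the classical sense, and let \eqref{eq:inc} be tame on the open interval $\Jc$. Then each generalized solution $\x:\Jc\to\RR^n\setminus\{\zero\}$ is classical.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:N} and continuity, $(\x(t),t)$ lies in the closure of the set of critical points for each $t\in\Nc$. Hence $\Nc$ is countable by (T2). Suppose that it is nonempty. Being countable and closed in $\Jc$, it has an isolated point $b$ by Baire's theorem. Then $b\in\Nc_0$. Let $\y$ be the classical solution from Lemma~\ref{lem:N}(a). Both $\x$ and $\y$ are classical solutions on some interval $(b,b+\varepsilon)$, and both tend to $\x(b)$ as $t\downarrow b$. The point $(\x(b),b)$ is critical, so by (T1) they coincide immediately to the right of $b$. Thus $\x=\y$ near $b$, contradicting $b\in\Nc$.
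\end{proof}

Next, consider linear systems
\begin{equation}\label{eq:lin}
\dot\x=\A(t)\x ,
\end{equation}
where $\A:\RR_{\ge0}\to\RR^{n\times n}$ is an arbitrary function. Let $\Ec$ be the set of all $a\ge0$ for which $(\zero,a)$ is a branch point. Here a dimension argument makes (T2) unnecessary.

\begin{prop}\label{prop:linear}
Let the origin of \eqref{eq:lin} be attractive in the classical sense, and let $\Jc$ be an open interval disjoint from $\Ec$. Then each generalized solution $\x:\Jc\to\RR^n\setminus\{\zero\}$ is classical.
\end{prop}

\begin{proof}
Suppose that $\Nc$ is nonempty. Let $k$ be the largest integer such that, for some $t^*\in\Nc$, there are $k$ classical solutions on a neighborhood of $t^*$ whose values at $t^*$ are linearly independent. Lemma~\ref{lem:N}(a) gives $1\le k\le n$. Let $\Y$ have these solutions as columns, and choose an open interval $\Hc\subseteq\Jc$ around $t^*$ on which $\Y$ has rank $k$. On $\Hc$, define
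\[
\cc=(\Y^{\mathrm T}\Y)^{-1}\Y^{\mathrm T}\x .
\]
This function is \ACGs{} by Lemma~\ref{lem:facts}(d), and $\x(t)=\Y(t)\cc(t)$ holds exactly when $\x(t)$ is in the range of $\Y(t)$.

For $b\in\Nc_0\cap\Hc$, the vector $\x(b)$ is in the range of $\Y(b)$. Otherwise, the solution from Lemma~\ref{lem:N}(a) would contradict the maximality of $k$. By density and continuity, $\x=\Y\cc$ on $\Nc\cap\Hc$.

Fix $b\in\Nc_0\cap\Hc$. For $t\in\Hc\setminus\Nc$ with $t>b$, put $a=\max(\Nc\cap[b,t])$. The continuous function $\z=\x-\Y\cc(a)$ vanishes at $a$ and is a classical solution on $(a,t]$. If $\z(t)$ were nonzero, then the last zero of $\z$ in $[a,t)$ would belong to $\Ec$. Hence $\x(t)$ is in the range of $\Y(t)$, and $\x=\Y\cc$ holds on all of $\Hc\cap[b,\infty)$.

Differentiating this identity gives $\A\x=\A\Y\cc+\Y\dot\cc$, i.e., $\dot\cc=\zero$ a.e. By Lemma~\ref{lem:facts}(c), $\cc$ is constant there, so $\x$ is AC on some interval $[b,b+\varepsilon]$. Together with Lemma~\ref{lem:N}(a), this contradicts $b\in\Nc$.
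\end{proof}

\section{Continuability and convergence of generalized solutions}
\label{sec:main}

Tame inclusions are treated first, followed by linear systems. The admissible sets of singular instants are then determined.

\subsection{Tame systems}

\begin{defn}
A \emph{loop} is a classical solution $\y:(a,b)\to\RR^n\setminus\{\zero\}$ on a bounded interval that tends to $\zero$ at both endpoints. Its \emph{amplitude} is $\max\norm{\y}$. For $0\le\theta<T\le\infty$, let $\Lambda(\theta,T)$ be the supremum of the amplitudes of all loops with $\theta\le a<b<T$, or zero if there are none. The \emph{limit amplitude} at $T$ is
\[
\lambda(T)=\lim_{\theta\uparrow T}\Lambda(\theta,T)\in[0,\infty].
\]
\end{defn}

The limit exists by monotonicity. Although $\lambda$ involves classical solutions only, it is the exact asymptotic bound for generalized solutions in the following sense.

\begin{prop}\label{prop:bound}
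Let $T\in(0,\infty]$.
\begin{enumerate}[(a)]
\item Let the origin be attractive in the classical sense. Suppose that \eqref{eq:inc} is tame before $T$, or that it is of the form \eqref{eq:lin} with $\Ec\cap(\theta,T)$ empty for some $\theta<T$. Then each maximal generalized solution $\x:\Ic\to\RR^n$ with $\sup\Ic=T$ satisfies
\begin{equation}\label{eq:bound}
\limsup_{t\uparrow T}\norm{\x(t)}\le\lambda(T).
\end{equation}
\item If the origin is an equilibrium and $\lambda(T)>0$, then some generalized solution on $[0,T)$ has no limit at $T$ and satisfies \eqref{eq:bound} with equality.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), Proposition~\ref{prop:tame} or~\ref{prop:linear} yields $\theta\in\Ic$, $\theta<T$, such that $\x$ is classical on each open subinterval of $(\theta,T)$ on which it has no zeros.

Suppose first that $\x$ has no zeros on some interval $(\theta',T)\subseteq(\theta,T)$. Its restriction to this interval is a classical solution. It is also maximal, since a classical extension beyond $T$ could be joined to $\x$. Hence $\x(t)\to\zero$.

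Otherwise, zeros of $\x$ accumulate at $T$ from the left. Let $\theta'\in(\theta,T)$ be one of them. Each $t\in(\theta',T)$ with $\x(t)\neq\zero$ lies in an interval $(a,b)$ with $\theta'\le a<b<T$ on which $\x$ is a loop. Thus $\norm{\x}\le\Lambda(\theta',T)$ on $(\theta',T)$, and letting $\theta'\uparrow T$ gives \eqref{eq:bound}.

For (b), note that $\Lambda(\theta,T)\ge\lambda(T)$ for all $\theta<T$. Loops on intervals $(a_j,b_j)$ can therefore be chosen successively such that $b_j<a_{j+1}$, $a_j\to T$, and their amplitudes tend to $\lambda(T)$. Let $\x$ equal these loops on their domains and $\zero$ elsewhere on $[0,T)$. Each compact subinterval meets only finitely many of the domains. Hence $\x$ is continuous and, by Lemma~\ref{lem:facts}(a), a generalized solution. At $T$, the lower limit of $\norm{\x}$ is $0$ and the upper limit is $\lambda(T)$.
\end{proof}

\begin{thm}\label{th:main}
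Let the origin be an attractive equilibrium of \eqref{eq:inc} in the classical sense, and let \eqref{eq:inc} be tame before each $T\in(0,\infty)$.
\begin{enumerate}[(a)]
\item The inclusion is forward complete if and only if $\lambda(T)=0$ for all $T\in(0,\infty)$.
\item Suppose that the inclusion is also tame before $\infty$. Then the origin is attractive in the generalized sense if and only if $\lambda(T)=0$ for all $T\in(0,\infty]$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\lambda(T)>0$, then Proposition~\ref{prop:bound}(b) gives a maximal generalized solution on $[0,T)$ without a limit. This proves necessity in both items. If $\lambda(T)=0$, then each maximal generalized solution with $\sup\Ic=T$ tends to $\zero$ by Proposition~\ref{prop:bound}(a). This proves sufficiency in (b). For finite $T$, such a solution could be continued by zero and so cannot exist, which proves sufficiency in (a).
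\end{proof}

\begin{rem}\label{rem:noeq}
The sufficiency proofs extend to an attractive origin that is not an equilibrium. Nothing changes in (b). In (a), it is enough that for each $T>0$ some generalized solution on an interval $[T,T+\delta)$ starts at $\zero$. This permits perturbations that do not vanish at the origin.
\end{rem}

\subsection{Linear systems}

\begin{thm}\label{th:linear}
Let $\A$ be arbitrary, and let the origin of \eqref{eq:lin} be attractive in the classical sense.
\begin{enumerate}[(a)]
\item The system is forward complete if and only if $\Ec$ contains no bounded strictly increasing sequence.
\item The origin is attractive in the generalized sense if and only if $\Ec$ contains no strictly increasing sequence.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T\in(0,\infty]$. If no strictly increasing sequence in $\Ec$ tends to $T$, then $\Ec$ misses some interval $(\theta,T)$. Each loop starts at a point of $\Ec$, so $\lambda(T)=0$. By Proposition~\ref{prop:bound}(a), all maximal generalized solutions with $\sup\Ic=T$ tend to $\zero$. As before, there are none if $T$ is finite. This proves sufficiency.

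Conversely, let $a_k\in\Ec$ increase strictly to $T$. The difference of two branching solutions is a classical solution $\z_k$ on an interval $(a_k,b_k)$ that tends to $\zero$ at $a_k$ and is nonzero at some $s_k\in(a_k,a_{k+1})$. By Zorn's lemma, $\z_k$ may be taken maximal, with $b_k\le\infty$. Then it also tends to $\zero$ at $b_k$. Extended by zero, it is a generalized solution on $\RR_{\ge0}$.

For any real numbers $c_k$, the sum $\x=\sum_kc_k\z_k$ is locally finite on $[0,T)$ and hence a generalized solution there. Since $\z_j(s_k)=\zero$ for $j>k$, the $c_k$ can be chosen successively such that $\norm{\x(s_k)}\ge k$. Then $\x$ is maximal and unbounded near $T$, which proves necessity.
\end{proof}

If no solution branches off the origin, then quantitative estimates carry over as well.

\begin{cor}\label{cor:estimates}
Let the origin be an attractive equilibrium in the classical sense, let no point $(\zero,t)$ be a branch point, and let \eqref{eq:inc} be linear or tame on $\RR_{>0}$. Then \eqref{eq:inc} is forward complete and the origin is attractive in the generalized sense. If all classical solutions satisfy
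\[
\norm{\x(t)}\le\beta(\norm{\x(s)},t-s)\qquad\text{for }s<t
\]
with a continuous function $\beta:\RR_{\ge0}^2\to\RR_{\ge0}$, then so do all generalized solutions.
\end{cor}

\begin{proof}
There are no loops, so Theorem~\ref{th:main} or~\ref{th:linear} gives the first claim. Let $\x$ be a generalized solution with $\x(t)\ne\zero$, and let $s<t$ be in its domain. A last zero $a$ of $\x$ in $[s,t)$ would make $(\zero,a)$ a branch point by Proposition~\ref{prop:tame} or~\ref{prop:linear}. Thus $\x$ has no zeros on $[s,t]$ and is classical on $(s,t)$. The estimate extends to the endpoints by continuity.
\end{proof}

\subsection{Admissible sets of singular instants}

For $\Dc\subseteq\RR_{\ge0}$, let $\mathfrak{F}(\Dc)$ be the class of all inclusions on $\RR^n$ that are singular at most on $\Dc$ and whose origin is an attractive equilibrium in the classical sense. Deciding for which $\Dc$ the conclusions of Theorem~\ref{th:seeber} hold requires one more counterexample, which is constructed in the appendix.

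\begin{lem}\label{lem:cantor}
Let $\Cc\subset\RR_{\ge0}$ be a null Cantor set and $T=\max\Cc$. Then $\mathfrak{F}(\Cc)$ contains a differential equation that has no branch points but has a generalized solution on $[0,T)$ with $\norm{\x(t)}\to\infty$ as $t\uparrow T$.
\end{lem}

\begin{thm}\label{th:sets}
Let $\Dc\subseteq\RR_{\ge0}$.
\begin{enumerate}[(a)]
\item All members of $\mathfrak{F}(\Dc)$ are forward complete if and only if $\Dc$ contains no bounded strictly increasing sequence.
\item The origin is attractive in the generalized sense for all members of $\mathfrak{F}(\Dc)$ if and only if $\Dc$ contains no strictly increasing sequence.
\item Let $\Dc$ be a Borel set. All members of $\mathfrak{F}(\Dc)$ without branch points are forward complete if and only if $\Dc$ is countable. The same equivalence holds for attractivity in the generalized sense.
\end{enumerate}
\end{thm}

\begin{proof}
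Necessity in (a) and (b) follows from Example~\ref{ex:stairs} with $t_k\in\Dc$. For sufficiency, consider any $T\in(0,\infty)$ in case (a) and any $T\in(0,\infty]$ in case (b). Then $\Dc$ misses some interval $(\theta,T)$, so the inclusion is tame before $T$. Each generalized solution on $(\theta,T)$ has a locally essentially bounded derivative and is classical by Lemma~\ref{lem:facts}(c). If $\lambda(T)$ were positive, Proposition~\ref{prop:bound}(b) would thus give a classical solution on $(\theta,T)$ without a limit at $T$, contradicting classical attractivity. Hence $\lambda(T)=0$, and Theorem~\ref{th:main} applies.

In (c), let $\Dc$ be countable. A member without branch points is tame on $\RR_{>0}$, as noted after Definition~\ref{def:tame}, so Corollary~\ref{cor:estimates} gives both properties. An uncountable Borel set contains a Cantor set \citep[Theorem 13.6]{kechris1995}, and hence a null one. Lemma~\ref{lem:cantor} then gives a member for which both properties fail.
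\end{proof}

\begin{rem}
Items (a) and (b) contain Theorem~\ref{th:seeber}, which is thus a special case of Theorem~\ref{th:main}. Neither tameness condition can be omitted from the latter. The systems in Example~\ref{ex:stairs} (with $T<\infty$) and Lemma~\ref{lem:cantor} have no loops and are not forward complete, although the first satisfies (T2) and the second satisfies (T1).
\end{rem}

\section{Design Example: Repeated Prescribed-Time Control}
\label{sec:design}

Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u+w(t)$ with a measurable perturbation satisfying $|w(t)|\le W$. Let the set of deadlines $\Dc\subset\RR_{\ge0}$ be closed, unbounded, and null, with $0\in\Dc$. Call the components of $\RR_{\ge0}\setminus\Dc$ \emph{periods}, and let
\[
\Delta(t)=\inf\{s\in\Dc:s>t\}-t
\]
be the time until the next deadline. In each period, apply the prescribed-time law of \citet[Section 6]{seeber2023},
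\begin{equation}\label{eq:u}
u=-\Bigl(\frac{\gamma^2}{\Delta(t)^4}+\frac{6}{\Delta(t)^2}\Bigr)x_1-\frac{4}{\Delta(t)}\,x_2,\qquad\gamma>0,
\end{equation}
and put $u=0$ where $\Delta(t)=0$.

\begin{prop}
Let $\Dc$ and $w$ be as above, and suppose that $\Delta(t)\to0$ as $t\to\infty$. Then the closed loop with \eqref{eq:u} is forward complete, and its origin is attractive in the classical and in the generalized sense.
\end{prop}

\begin{rem}
One may take $\Dc=\{0,1,\sqrt2,\sqrt3,\dots\}$, or its union with a null Cantor set. Even for $w=0$, Theorem~\ref{th:seeber} does not give attractivity in the first case and does not apply in the second.
\end{rem}

\begin{proof}
Within a period, use the coordinates $z_1=\gamma x_1/\Delta^3$ and $z_2=3x_1/\Delta^2+x_2/\Delta$ that underlie Seeber's Lyapunov function. They satisfy
\[
\dot z_1=\frac{\gamma}{\Delta^2}z_2,\qquad\dot z_2=-\frac{\gamma}{\Delta^2}z_1+\frac{w}{\Delta},
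\]
so $\frac{d}{dt}\norm{\z}\le W/\Delta$ a.e. As $\Delta$ is bounded, $\norm{\x}\le K\Delta\norm{\z}$ holds with a constant $K$. For $s\le t<s+\Delta(s)$, classical solutions therefore obey
\[
\norm{\x(t)}\le K\Delta(t)\Bigl(\norm{\z(s)}+W\ln\frac{\Delta(s)}{\Delta(t)}\Bigr).
\]
In particular, they tend to $\zero$ at the end of each period. If $\x$ has the right limit $\zero$ at $s$, then $\ln r\le r-1$ gives
\begin{equation}\label{eq:small}
\norm{\x(t)}\le KW(t-s)\qquad\text{for }s<t<s+\Delta(s).
\end{equation}

Each positive deadline is the end of a period or a limit from the left of such ends. A classical solution thus vanishes at each deadline that it reaches. Since $\F$ is locally bounded at all other times, there are no critical points, and the closed loop is tame on $\RR_{>0}$. Moreover, the domain $(a,b)$ of a loop contains no deadline. Hence $b-a\le\Delta(a)$, and the amplitude is at most $KW(b-a)$ by \eqref{eq:small}. This gives $\lambda(T)=0$ for all $T\in(0,\infty]$.

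Let $\x$ be a maximal classical solution with $\sup\Ic=T$. The system is affine with locally bounded coefficients inside each period, so $T$ is not inside one. If $T$ is the end of a period, then $\x(t)\to\zero$. Otherwise, deadlines accumulate at $T$ from the left, so $\x$ consists of zeros and loops near $T$, and $\x(t)\to\zero$ follows from $\lambda(T)=0$. The origin is thus attractive in the classical sense.

Finally, fix $T>0$ and put $\Sc=\{T\}\cup(\Dc\cap[T,\infty))$. Let $\x=\zero$ on $\Sc$, and on each component of $[T,\infty)\setminus\Sc$ let $\x$ be the classical solution starting from $\zero$. By \eqref{eq:small}, $\norm{\x(t)}\le KW(t-s)$ for all $s\in\Sc$ and $t\ge s$. Hence $\x$ is \ACs{} on $\Sc$. This bound and the convergence at the ends of periods also show that $\x$ is continuous. Since $\Sc$ is null, $\x$ is a generalized solution with $\x(T)=\zero$. Theorem~\ref{th:main} and Remark~\ref{rem:noeq} now give the remaining claims.
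\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For systems whose origin is an attractive equilibrium in the classical sense, indefinite continuability and convergence of generalized Filippov solutions were characterized within two classes. For tame inclusions, they are decided by the limit amplitude of loops. For linear systems, they are decided by the instants at which solutions branch off the origin. The sets of singular instants that guarantee these properties were determined, both for arbitrary inclusions and, among Borel sets, for inclusions without branch points. No criterion was given for an individual nonlinear inclusion that is not tame. The counterexamples show that such a criterion cannot rely on loops alone.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Let $t\in\Nc$. By Lemma~\ref{lem:facts}(b), there are points $s\in\Jc\setminus\Nc$ with $s<t$ arbitrarily close to $t$. For each of them, $\min(\Nc\cap[s,t])$ belongs to $\Nc_0$. This proves density.

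Let $b\in\Nc_0$. For small $\varepsilon>0$, the restriction of $\x$ to $(b-\varepsilon,b)$ is a classical solution with the nonzero limit $\x(b)$. By attractivity, it is not maximal, so it has a classical extension beyond $b$. This extension equals $\x(b)$ at $b$ by continuity. This proves item (a) and verifies Definition~\ref{def:critical}(a).

If a bound as in Definition~\ref{def:critical}(b) existed at $(\x(b),b)$, then $\dot\x$ would be integrable on some interval $[b,b+\delta]$, because $\x$ is continuous. By Lemma~\ref{lem:facts}(c) and item (a), $\x$ would be AC near $b$, contradicting $b\in\Nc$. This proves item (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
A scalar equation on $[0,T)$ is constructed from a prescribed family of classical solutions $\Theta(\eta,\cdot)$, $\eta\in\RR$. Along one additional solution, the label $\eta$ grows like a Cantor function. Small oscillations in the gaps of $\Cc$ prevent this solution from being classical.

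\emph{Step 1: A family of curves.}
Let $\nu$ be a probability measure without atoms whose support is $\Cc$. For $t\in[0,T)$, put
\[
\kappa(t)=\int_{[0,t]}\frac{d\nu(s)}{(T-s)\,\nu([s,T])},\qquad P(t)=\int_0^t\kappa(s)\,ds,\qquad d(t)=\min\{1,\dist(t,\Cc)\}.
\]
The function $\kappa$ is continuous and nondecreasing with $\kappa(0)=0$. It is locally constant outside $\Cc$ and takes distinct positive values $\kappa_\Gc$ on distinct gaps $\Gc$. Fubini's theorem gives
\[
\lim_{t\uparrow T}P(t)=\int\frac{d\nu(s)}{\nu([s,T])}=\int_0^1\frac{dr}{r}=\infty ,
\]
so $\kappa$ is unbounded. For $\eta\ge0$, let $\tau(\eta)=\max\{t:\kappa(t)=\eta\}$, which lies in $\Cc$, and define by oriented integrals
\begin{equation}\label{eq:Phi}
\Phi(\eta,t)=\int_t^{\tau(\eta)}|\eta-\kappa(s)|\,ds=\int_{\kappa(t)}^{\eta}|\tau(r)-t|\,dr .
\end{equation}
Both integrals are the signed area enclosed by the graph of $\kappa$ and the two axis-parallel lines through $(t,\eta)$. This is the area familiar from the geometric proof of Young's inequality. Note that $\Phi(0,t)=-P(t)$, and put $\Phi(\eta,t)=\eta-P(t)$ for $\eta<0$.

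Then $\Phi$ is continuous, $\Phi(\kappa(t),t)=0$, and
\[
\partial_t\Phi(\eta,t)=-\bigl|\max\{\eta,0\}-\kappa(t)\bigr| .
\]
The slope of $\Phi(\cdot,t)$ is $1$ for $\eta<0$ and $|\tau(\eta)-t|$ for almost all $\eta>0$. It is at least $d(t)$, is positive unless $\eta=\kappa(t)$, and tends to $T-t$ as $\eta\to\infty$. Hence $\Phi(\cdot,t)$ is an increasing bijection of $\RR$.

\emph{Step 2: Oscillations.}
For $m=1,2,\dots$ in turn, cover $\Cc$ by finitely many open intervals of length $1/m$ that meet $\Cc$. Each contains infinitely many gaps, so $2^m$ gaps not selected before can be selected in each. Call all gaps selected at this stage gaps of \emph{level} $m$. Each open interval that meets $\Cc$ then contains at least $2^m$ gaps of level $m$ for all large $m$.

Choose $r_m\in(0,2^{-m}]$ such that the finitely many functions
\[
\chi_\Gc(\eta)=\max\{0,\,1-|\eta-\kappa_\Gc|/r_m\},\qquad\Gc\text{ of level }m,
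\]
have disjoint supports. For each gap $\Gc$ of level $m$, choose a smooth function $q_\Gc$ with compact support in $\Gc$, total variation $2^{-m}$, and $|q_\Gc|\le r_md/2$. A small, rapidly oscillating function has these properties. With sums running over all selected gaps, define
\[
\Theta(\eta,t)=\Phi(\eta,t)+\sum_\Gc q_\Gc(t)\chi_\Gc(\eta).
\]
At each $t$, at most one term is nonzero. Its modulus and its Lipschitz constant in $\eta$ are at most $d(t)/2$. Thus $\Theta$ is continuous, and $\Theta(\cdot,t)$ is an increasing bijection of $\RR$ with slope at least $d(t)/2$. Its inverse $\Gamma(\cdot,t)$ is therefore jointly continuous. Define
\[
g(v,t)=\partial_t\Phi(\eta,t)+\sum_\Gc\dot q_\Gc(t)\chi_\Gc(\eta)\qquad\text{with }\eta=\Gamma(v,t).
\]
For fixed $\eta$, at most one gap per level contributes, so $\sum_\Gc\chi_\Gc(\eta)\int|\dot q_\Gc|\le\sum_m2^{-m}=1$. Hence $\Theta(\eta,\cdot)$ is LAC and may be differentiated termwise a.e. It is thus a classical solution of $\dot v=g(v,t)$ on $[0,T)$. By \eqref{eq:Phi}, for each fixed $\eta$,
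\begin{equation}\label{eq:asym}
\Theta(\eta,t)+P(t)\ \text{ remains bounded as }t\uparrow T .
\end{equation}

\emph{Step 3: An additional generalized solution.}
Let $v^*(t)=\Theta(\kappa(t),t)=\sum_\Gc q_\Gc(t)$. Since $|v^*|\le d$, this function is continuous, and its oscillation on an interval $[a,b]$ with $a,b\in\Cc$ is at most $b-a$. It is therefore \ACs{} on $\Cc\cap[0,T)$. Outside the null set $\Cc$, it is smooth and satisfies the equation, because $\kappa$ is locally constant. So $v^*$ is a generalized solution. On each open interval that meets $\Cc$, its variation is infinite, since each sufficiently high level contributes at least $2^m\cdot2^{-m}=1$.

\emph{Step 4: There are no further classical solutions.}
First, $g$ is continuous and Lipschitz in $v$ near each point $(v,t)$ with $t\notin\Cc$ or $\eta:=\Gamma(v,t)\ne\kappa(t)$. For $t\notin\Cc$, this follows from the slope bound $d/2$. Let $t\in\Cc$ and $\eta\neq\kappa(t)$. There is $\varepsilon>0$ with $|\eta'-\kappa(t')|>\varepsilon$ for all $(\eta',t')$ near $(\eta,t)$. At such points, only the finitely many gaps with $r_m>\varepsilon$ can contribute to the sums. The supports of their functions $q_\Gc$ are compact and miss $t$, so the sums vanish near $(\eta,t)$. Moreover, $|\tau(\eta')-t'|$ is bounded away from zero there for $\eta'\ge0$, because $\kappa(\tau(\eta'))=\eta'$ and $\kappa$ is continuous at $t$. Hence $\Gamma$ and $g$ are Lipschitz in $v$ near $(v,t)$, and $g$ is continuous there.

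Now let $v$ be any classical solution, and put $\eta(t)=\Gamma(v(t),t)$. By uniqueness for Lipschitz equations, the continuous function $\eta$ is locally constant wherever $\eta\neq\kappa$. Since $\kappa$ is nondecreasing, $\eta(s)<\kappa(s)$ implies that $\eta$ is constant and below $\kappa$ at all later times. Likewise, $\eta(s)>\kappa(s)$ implies that $\eta$ is constant and above $\kappa$ at all earlier times. The set $\mathcal{Z}=\{t:\eta(t)=\kappa(t)\}$ is therefore convex. On it, $v=v^*$. By Step~3 and because $v$ is LAC, the interior of $\mathcal{Z}$ misses $\Cc$. Thus $\eta=\kappa$ is constant on $\mathcal{Z}$. It is also constant on each of the at most two remaining intervals, and hence everywhere by continuity. So each classical solution is a restriction of some $\Theta(\eta,\cdot)$. Two such solutions with the same right limit at an instant $a<T$ have the same label and coincide.

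\emph{Step 5: The system on $\RR^n$.}
The function $g$ is continuous in $v$ and equals $-\kappa(t)$ for $v\le-1-P(t)$. Define $\f$ by \eqref{eq:lift} with $\rho=-P/2$ for $t<T$, and by $\f(\x,t)=-\x$ for $t\ge T$. By Step~4 and linearity near the origin, this system is singular at most on $\Cc$ and has no branch points. Each nonzero classical solution before $T$ extends to all $t<T$ and satisfies
\[
\ln\norm{\x(t)}=\Theta(\eta,t)+P(t)/2\to-\infty\qquad\text{as }t\uparrow T
\]
by \eqref{eq:asym}. Solutions after $T$ decay exponentially. The origin is hence an attractive equilibrium in the classical sense. Finally, $v^*$ is bounded, so the generalized solution $\x(t)=e^{v^*(t)+P(t)/2}\mathbf{e}$ satisfies $\norm{\x(t)}\to\infty$ as $t\uparrow T$.
\end{proof}

\end{document}
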